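# Phased Elimination Reveals Its Own Estimates: Optimal One Shot Inverse Learning for Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An inverse learner watches one run of a bandit algorithm and must estimate the reward function without seeing any rewards. For a Phased Elimination demonstrator on a linear bandit, Guha et al. [2024] obtained error $d^{\frac{2\omega-1}{2\omega}}J^{\frac{\omega-1}{\omega}}T^{-\frac{\omega-1}{2\omega}}$. Here $\omega$ measures the smoothness of the action set and $J$ is roughly its log-cardinality. Their learner is also given the optimal arm, the optimal reward and the demonstrator's active sets.

We show that none of these is needed when the arms cover a convex body near an isolated optimum. The arms played in one phase lie on the hyperplane along which the previous phase made its eliminations. They therefore determine the demonstrator's own least-squares estimate, exactly for a continuum of arms and stably for a finite net. On fine nets the resulting error is $d^{\frac{2\omega-1}{2\omega}}J^{-\frac1{2\omega}}T^{-\frac{\omega-1}{2\omega}}$, a gain that is polynomial in the dimension. A lower bound matches this rate up to a constant, even for a learner who sees the rewards. When the optimal reward is known, we also give a guarantee for every finite action set, with no density or smoothness assumption.

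## 1 INTRODUCTION

Inverse reinforcement learning (IRL) infers what an agent values from what it does. An optimal agent is a poor teacher, since many reward functions explain the same optimal behavior [Ng and Russell, 2000]. An agent that is still learning reveals more. Guo et al. [2021] showed that a single run of a multi-armed bandit algorithm suffices for consistent reward estimation. Guha et al. [2024] extended this to linear bandits with a Phased Elimination demonstrator.

The linear result leaves three questions open.

1. *Is the side information necessary?* The learner is given the optimal arm $a^*$, its reward $\mu^*$, and the demonstrator's internal active sets. On a smooth convex body, $a^*$ and $\mu^*$ already determine the reward parameter $\theta^*$ with no demonstration at all.
2. *What is the optimal error?* The upper bound $T^{-(\omega-1)/(2\omega)}$ and the lower bound $\sqrt{d/T}$ differ polynomially for every finite $\omega$.
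3. *Can the assumptions on the action set be weakened?* Guha et al. pose this as future work.

This paper answers all three.

**Contributions**

- We show that the actions of Phased Elimination reveal its internal estimates (Lemmas 4.1 and 4.2). With a continuum of arms and Gaussian noise, an observer can simulate the hidden rewards of all but the first few and last few phases (Corollary 4.1).
- Theorem 4.1 bounds the error of an estimator that uses neither $a^*$, nor $\mu^*$, nor the active sets. On $1/T$-nets it improves the bound of Guha et al. by a factor of at least $\sqrt J$, where $J\gtrsim d\log T$.
- Theorem 4.2 covers every finite action set when $\mu^*$ is known. It contains the main theorem of Guha et al. as a special case.
- Theorem 5.1 shows that the rate of Theorem 4.1 is sharp in $d$, $J$ and $T$ simultaneously. Theorem 5.2 is an instance-wise lower bound for Theorem 4.2. Proposition 5.1 shows that the gain of $\sqrt J$ is impossible under the earlier assumption alone.

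**Outline of paper** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents the estimators and their guarantees, and Section 5 the lower bounds. Section 6 discusses limitations. Proofs are in the appendices.

## 2 RELATED WORK

We discuss forward algorithms first and inverse algorithms second.

### 2.1 STOCHASTIC LINEAR BANDITS

Phased Elimination combines arm elimination with the optimal designs of Kiefer and Wolfowitz [1960]. Appendix A follows its standard analysis [Lattimore and Szepesvári, 2020, Chapter 22]. Banerjee et al. [2023] and Güçlü and Bose [2024] study how well a low-regret learner can itself estimate $\theta^*$ on curved action sets. The rate $T^{-1/4}$, which corresponds to $\omega=2$, appears in that line of work. Its estimators use the rewards.

### 2.2 INVERSE REINFORCEMENT LEARNING

Reading a reward gap from an elimination threshold is an idea of Guo et al. [2021]. Guha et al. [2024], the closest work to ours, regress a constant response on $d$ well-separated arms eliminated in the last phase. We also fit a constant response. Our new observation is that the arms actually played have nearly identical *estimated* rewards, to a precision set by the mesh of the action set rather than by the phase.

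Hüyük et al. [2022] and Petriconi et al. [2026] propose recovering a demonstrator's internal beliefs. The latter invert the sampling probabilities of randomized multi-armed algorithms, and the inversion is exact when those probabilities are given. Our inversion uses the realized actions. Abdel Sadek et al. [2026] show that a no-regret guarantee alone does not identify rewards, so some knowledge of the demonstrator is needed.

## 3 PROBLEM FORMULATION

### 3.1 PRELIMINARIES ON STOCHASTIC BANDITS

Let $d\ge2$, and let the compact action set $\mathcal A$ span $\mathbb R^d$. Playing $a_t$ yields the reward $\langle\theta^*,a_t\rangle+\eta_t$, where $\eta_t$ is centered and 1-sub-Gaussian given the past. Write
$$h(\theta)=\max_{a\in\mathcal A}\langle\theta,a\rangle,\qquad \mu^*=h(\theta^*)=\langle\theta^*,a^*\rangle>0,\qquad \Delta(x)=\mu^*-\langle\theta^*,x\rangle .$$
The *cap* of depth $\epsilon$ is $\mathcal C(\epsilon)=\{a\in\mathcal A:\Delta(a)\le\epsilon\}$. For a set $S$, let $|v|_S=\sup_{a\in S}|\langle v,a\rangle|$.

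A *design* is a finitely supported distribution $\pi$, with moment matrix $M(\pi)=\sum_a\pi(a)aa^\top$. Let $\lambda(\epsilon)$ be the supremum of $\lambda_{\min}(M(\pi))$ over designs on $\mathcal C(\epsilon)$. For every $v$,
$$\|v\|_2\le |v|_{\mathcal C(\epsilon)}\big/\sqrt{\lambda(\epsilon)}. \tag{1}$$
The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

### 3.2 THE FORWARD ALGORITHM: PHASED ELIMINATION

Fix $\iota\in(0,1]$ and $\delta\in(0,1/2]$. Let $k=|\mathcal A|$ if $\mathcal A$ is finite. Otherwise $k\ge2$ is a tuning parameter. Put
$$\epsilon_\ell=2^{-\ell},\qquad J_\ell=\log\frac{k\ell(\ell+1)}{\delta},\qquad m_\ell=\frac{2dJ_\ell}{\iota^2\epsilon_\ell^2},\qquad D=\frac{d(d+1)}2 .$$

> **Algorithm 1: Phased Elimination.** Set $\mathcal A_1=\mathcal A$. For $\ell=1,2,\dots$:
> 1. Choose a G-optimal design $\pi_\ell$ on $\mathcal A_\ell$ whose support $S_\ell$ has at most $D$ points.
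> 2. Play each $a\in S_\ell$ exactly $\lceil m_\ell\pi_\ell(a)\rceil$ times.
> 3. Compute the least-squares estimate $\theta_\ell$ from this phase. Set $\mu_\ell=\max_{a\in\mathcal A_\ell}\langle\theta_\ell,a\rangle$ and $\tau_\ell=\mu_\ell-2\epsilon_\ell$.
> 4. Set $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\langle\theta_\ell,a\rangle\ge\tau_\ell\}$.

The choice among optimal designs and the order of play follow any fixed measurable rule that depends on $\ell$ and $\mathcal A_\ell$. By the Kiefer–Wolfowitz theorem [Lattimore and Szepesvári, 2020, Chapter 21], such a design exists, and $M_\ell=M(\pi_\ell)$ has range $\operatorname{span}\mathcal A_\ell$ and satisfies
$$a^\top M_\ell^{+}a\le \dim\operatorname{span}\mathcal A_\ell\quad\text{for all }a\in\mathcal A_\ell,\text{ with equality on }S_\ell. \tag{2}$$

Given the horizon $T$, let $L$ be the largest integer with $\sum_{\ell\le L+1}(m_\ell+D)\le T$, and let $J=J_L$. We assume throughout that $L\ge2$ and $T\ge2d^2\log T$. By Lemma A.1, round $T$ lies in phase $L+2$ or $L+3$, and
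$$\epsilon_L\asymp\iota^{-1}\sqrt{dJ/T}. \tag{3}$$

Let $\mathcal G_\kappa$ be the event that $|\theta_\ell-\theta^*|_{\mathcal A_\ell}\le\kappa\epsilon_\ell$ for all $\ell\le L+2$. By Lemma A.2, $\mathcal G_{1/4}$ fails with probability at most
$$p_0=(L+2)\exp\Big(\frac d2-\frac{J_1}{32\iota^2}\Big).$$
If $\mathcal A$ is finite and $\iota\le1/4$, then $p_0$ may be replaced by $2\delta$ in all our upper bounds.

### 3.3 THE INVERSE LINEAR BANDIT PROBLEM

The inverse learner knows $\mathcal A$ and the schedule above. It observes $a_1,\dots,a_T$ and the phase boundaries, which the schedule fixes up to rounding. It therefore knows $S_1,\dots,S_{L+1}$. It has no other information unless we say so. We report $\|\hat\theta-\theta^*\|_2$; dividing by $\|\theta^*\|_2$ gives the relative error used by Guha et al.

## 4 METHODOLOGY AND MAIN RESULT

Step 4 of Algorithm 1 cuts the active set along the hyperplane $\langle\theta_\ell,\cdot\rangle=\tau_\ell$. The orientation of this cut gives the direction of $\theta_\ell$. Its depth gives the length of $\theta_\ell$, because the cut lies exactly $2\epsilon_\ell$ below the top in estimated reward. It remains to locate the cut from the actions.

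**Assumption 4.1.** There are a convex body $K\supseteq\mathcal A$ with the origin in its interior, and numbers $0\le\gamma\le1/2$ and $0<\bar\epsilon\le\min\{1,\mu^*/2\}$, with the following properties. Distances are measured in the norm $\|\cdot\|_K$ whose unit ball is $K\cap(-K)$.

1. Every $y\in\partial K$ with $\Delta(y)\le\bar\epsilon$ is within distance $\gamma$ of an arm.
2. The cap $\mathcal C(\bar\epsilon)$ has diameter at most $1/7$.

No smoothness or symmetry of $K$ is required. We write $\|\cdot\|_*$ for the dual norm. A phase $\ell\le L$ is *readable* if
$$208\sqrt d\,\gamma\mu^*\le\epsilon_\ell\le\bar\epsilon/3 .$$

### 4.1 LOCATING THE ELIMINATION HYPERPLANE

**Lemma 4.1.** *Under Assumption 4.1 and on $\mathcal G_{1/4}$, every readable phase $\ell$ and every $a\in S_{\ell+1}$ satisfy*
$$\tau_\ell\le\langle\theta_\ell,a\rangle\le\tau_\ell+13\gamma\mu^* .$$

By (2), each played arm maximizes a certain linear functional over the active set. On a small cap this functional is so steep that the arm cannot also maximize it over $K$. The cut is the only other constraint, so the arm must lie against it. Appendix B gives the proof.

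### 4.2 RECOVERING THE DEMONSTRATOR'S ESTIMATES

Fit a hyperplane to the arms of phase $\ell+1$ by linear programming, and rescale:
$$w_\ell\in\arg\min_w\max_{a\in S_{\ell+1}}|\langle w,a\rangle-1|,\qquad \hat\theta_\ell=\frac{2\epsilon_\ell\,w_\ell}{h(w_\ell)-1}. \tag{4}$$

**Lemma 4.2.** *Under Assumption 4.1 and on $\mathcal G_{1/4}$, every readable phase satisfies*
$$\|\hat\theta_\ell-\theta_\ell\|_*\le156\sqrt d\,\gamma\,(\mu^*)^2/\epsilon_\ell .$$
*In particular, $\hat\theta_\ell=\theta_\ell$ when $\gamma=0$.*

**Corollary 4.1.** *Suppose that Assumption 4.1 holds with $\gamma=0$ and that the noise is i.i.d. standard Gaussian. The inverse learner can generate synthetic rewards for all readable phases whose joint law with the actions is within total variation $p_0$ of the true joint law.*

Thus any procedure based on those rewards can be run without them.

When $\gamma>0$, the last cut may be too shallow for its depth to be measured accurately. We therefore take the direction from phase $L$ and the length from a possibly earlier phase.

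> **Algorithm 2: Inverse Estimator.** Input: $\mathcal A$, $\gamma$ and $S_1,\dots,S_{L+1}$.
> 1. Compute $\hat\theta_L$ by (4), and set $\zeta=d^{1/4}\sqrt\gamma$.
> 2. Let $j\le L$ be the largest index with $\epsilon_j\ge\zeta\,h(\hat\theta_L)$. Compute $\hat\theta_j$ by (4).
> 3. Return $\hat\theta=\dfrac{h(\hat\theta_j)}{h(\hat\theta_L)}\,\hat\theta_L$, or $0$ if any step is undefined.

### 4.3 MAIN RESULT: ESTIMATION ERROR BOUND

**Theorem 4.1.** *Suppose that Assumption 4.1 holds, that phase $L$ is readable, and that $12\zeta\mu^*\le\bar\epsilon$. For every $p\in(0,1)$, with probability at least $1-p_0-p$, Algorithm 2 satisfies*
$$\|\hat\theta-\theta^*\|_2\le C\sqrt{\frac d{\lambda(\epsilon_L)}}\left(\sqrt{\frac{\log(e/p)}T}+\gamma\mu^*\right)+Cd^{1/4}\sqrt\gamma\,\|\theta^*\|_2 . \tag{5}$$
*In particular, suppose that $\gamma\le1/T$ and that, for some $\omega>1$,*
$$\lambda(\epsilon_L)\ge c_0\,\epsilon_L^{2/\omega}/d. \tag{6}$$
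*Then the error is at most $C'r_T\sqrt{\log(e/p)}$, where*
$$r_T:=\frac d{\epsilon_L^{1/\omega}\sqrt T}\asymp\frac{\iota^{1/\omega}\,d^{\frac{2\omega-1}{2\omega}}}{J^{\frac1{2\omega}}\;T^{\frac{\omega-1}{2\omega}}}$$
*and $C'$ depends only on $c_0$ and on upper bounds for $\mu^*$ and $\|\theta^*\|_2$.*

Condition (6) follows from the smoothness assumption of Guha et al. (Lemma 4.3). Their theorem has the factor $J^{(\omega-1)/\omega}$, and the computation in their proof supports the smaller factor $J^{(\omega-1)/(2\omega)}$. The rate $r_T$ improves even the latter by $\sqrt J$.

Our second result drops Assumption 4.1 in exchange for knowledge of $\mu^*$. Define
$$\rho(\epsilon)=\max\big\{\|u\|_2:\ |\langle u,a\rangle|\le\max\{\Delta(a),\epsilon\}\text{ for all }a\in\mathcal A\big\}.$$
By (1), $\rho(\epsilon)\le\epsilon/\sqrt{\lambda(\epsilon)}$. Consider the linear program
$$\check\theta\in\arg\min_\theta\ \max_{\ell\le L}\ \max_{a\in\mathcal A_\ell}\ \frac{|\mu^*-\langle\theta,a\rangle|}{\epsilon_\ell}. \tag{7}$$

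**Theorem 4.2.** *Let $\iota<1$, and let $\mathcal A$ be any finite action set with gaps at most 4. With probability at least $1-2\delta$,*
$$\|\check\theta-\theta^*\|_2\le\frac{16\,\rho(\epsilon_L)}{1-\iota}\le\frac{16\,\epsilon_L}{(1-\iota)\sqrt{\lambda(\epsilon_L)}} .$$
*If (7) uses the played arms $S_\ell$ in place of $\mathcal A_\ell$, these bounds hold with an extra factor $\sqrt d$. If $\epsilon_L\le1-\iota$ and the term $\ell=1$ is omitted from (7), the bound in terms of $\lambda$ holds with no restriction on the gaps.*

Under (6), the bound is of order $\sqrt d\,\epsilon_L^{1-1/\omega}$. For fixed $\iota$, this is $d^{\frac{2\omega-1}{2\omega}}(J/T)^{\frac{\omega-1}{2\omega}}$. We thus recover the theorem of Guha et al. with an estimator that uses neither $a^*$ nor $\omega$.

### 4.4 DISCUSSION ON VIABILITY OF ASSUMPTIONS

Part 1 of Assumption 4.1 holds for any $\gamma$-net of $K$ or of $\partial K$. By compactness, Part 2 holds for small $\bar\epsilon$ and $\gamma$ whenever $\theta^*$ has a unique maximizer on $K$. This is true for almost every $\theta^*$ on every convex body, since the support function is differentiable almost everywhere.

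A $1/T$-net has $J_1\ge(d-1)\log T-O(1)$ as $T\to\infty$. Hence $p_0\to0$ on such nets for every $\iota\le1$.

Neither part can be dropped if $\mu^*$ is unknown.

- Suppose that all nonzero gaps of a finite action set lie in $(2.5\epsilon_\ell,3\epsilon_\ell)$. By (10) below, a small rescaling of $\theta^*$ changes no active set on $\mathcal G_{1/4}$.
- Let $\mathcal A=[-1,1]^d$ and $\theta^*=\mu^*e_d$. A design on the top vertices with $M(\pi)=I$ is G-optimal in every phase on $\mathcal G_{1/4}$. A demonstrator that always uses it acts identically for all $\mu^*>0$.

The next lemma relates (6) to the earlier assumption. Let $\chi_1=\min_{a\in\mathcal A}\|a\|_2$.

**Lemma 4.3.** *Let $s_1,\dots,s_d$ be the unit vertices of a regular simplex in $(a^*)^\perp$. Suppose that for each $i$ some arm $a^i\in\mathcal C(\epsilon)$ lies within distance $\chi_1\sin\beta/(5\sqrt d)$ of $\operatorname{span}(a^*,s_i)$, and that its projection onto this plane makes an angle in $[\beta,\pi/2]$ with $a^*$. Then $\lambda(\epsilon)\ge\chi_1^2\sin^2\beta/(60d)$.*

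We read Assumption 4.1 of Guha et al. as their proofs use it. Let $N$ be the phase containing round $T$, and let $g=(1-\iota)\epsilon_N$. The assumption supplies such arms with $\beta=(3g)^{1/\omega}$, with gaps in $[2g,4g]$, and at distance at most $\epsilon_N/(d\|\theta^*\|_2)$ from their planes. We call this the *simplex condition*. Since $4g\le\epsilon_L\le8\epsilon_N$ and $\omega>1$, it implies (6) for large $T$, with $c_0\asymp\chi_1^2(1-\iota)^{2/\omega}$.

## 5 INFORMATION-THEORETIC LOWER BOUNDS

In this section the noise is i.i.d. standard Gaussian. An *oracle estimator* sees the actions, the active sets and all $T$ rewards. Let $P$ be the orthogonal projection onto $(a^*)^\perp$.

**Theorem 5.1.** *Let $\omega>1$ and $p_0\le1/8$. Suppose that $\Delta(a)\le4$ and $\|Pa\|_2\le b_0\Delta(a)^{1/\omega}$ for all arms $a$. There is a constant $c_1=c_1(\omega,b_0)>0$ for which the following holds. Let $R=c_1r_T$ and*
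$$\Theta=\{\theta^*+u:\ u\perp a^*,\ \|u\|_2\le R\}.$$
*For every oracle estimator $\tilde\theta$, some $\theta\in\Theta$ satisfies $\mathbb P_\theta(\|\tilde\theta-\theta\|_2\ge R/3)\ge1/7$.*

The upper and lower bounds meet on the following family, which is the Euclidean ball when $\omega=2$.

**Corollary 5.1.** *Let $K=\{(y,z)\in\mathbb R^{d-1}\times\mathbb R:\|y\|_2^\omega+|z|^\omega\le1\}$ and $\theta^*=e_d$. Let $\mathcal A\subset\partial K$ be a $1/T$-net of $\partial K$ in $\|\cdot\|_K$ that contains $e_d$. Suppose that $p_0\le1/8$ and that $L$ exceeds a constant depending only on $\omega$. Then Theorem 5.1 applies, and Theorem 4.1 applies with (6) to every $\theta\in\Theta$. The minimax error over $\Theta$ is therefore $r_T$, up to factors depending only on $\omega$, whether or not rewards are observed.*

For general action sets we have an instance-wise bound.

**Theorem 5.2.** *Let $\mathcal A$ be finite with gaps at most 4. Let $\delta\le1/16$ and $\epsilon_L\le\mu^*/2$. There is a $\theta'$ with $h(\theta')=\mu^*$ such that, under $\theta^*$ or under $\theta'$, every oracle estimator has error at least*
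$$\frac c{\sqrt{dJL/\iota^2+d^2}}\Big(\rho(\epsilon_L)-\frac{\epsilon_L\|\theta^*\|_2}{\mu^*}\Big)$$
*with probability at least $1/4$.*

The subtracted term is of order $\sqrt{J/T}$. For fixed $d$ and $\iota$, Theorem 4.2 is thus optimal on every instance up to this term and a factor $\sqrt{J\log T}$.

Finally, the simplex condition alone does not permit the rate $r_T$.

**Proposition 5.1.** *Let $\iota<1$, $\omega>1$, $N\ge2$ and $g=(1-\iota)\epsilon_N$. There are a finite action set and two parameters, at distance at least $\sqrt d\,g^{1-1/\omega}/6$, that satisfy the simplex condition with the same $a^*$ and $\mu^*$. Under each of them, with probability at least $1-2\delta$, the actions and active sets of phases $1,\dots,N$ equal one common deterministic sequence.*

## 6 DISCUSSION

On rich action sets, hiding the rewards of Phased Elimination costs an observer only a constant factor in estimation error. The exponent of $T$ found by Guha et al. turns out to be optimal. What can be removed are the side information, the geometric assumptions when $\mu^*$ is known, and a factor $\sqrt J$ on fine nets.

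Like the earlier work, our analysis assumes exact G-optimal designs and is specific to Phased Elimination. We do not know whether the dependence on $\gamma$ in (5) is optimal, or how much of the dimension factor between Theorems 4.2 and 5.2 is necessary.

## A PHASED ELIMINATION PROOFS

**Lemma A.1.** *Round $T$ lies in phase $L+2$ or $L+3$, and $m_L\le T\le171m_L$.*

*Proof.* The length of phase $\ell$ lies in $[m_\ell,m_\ell+D)$, so phase $L+1$ ends before round $T$. We have $4m_\ell\le m_{\ell+1}\le8m_\ell$ and $4^{L+2}\le m_{L+1}\le T$. Hence $(L+2)D\le d^2\log T\le T/2$. Maximality of $L$ gives $T<\frac43m_{L+2}+T/2$. Thus $T<\frac83m_{L+2}\le\min\{m_{L+3},171m_L\}$. ∎

Let $X_\ell$ be the design matrix of phase $\ell$, let $V_\ell=X_\ell^\top X_\ell\succeq m_\ell M_\ell$, and let $\Pi_\ell=X_\ell V_\ell^+X_\ell^\top$. These are determined by the earlier phases. Conditionally on those phases, the noise vector $\eta$ of phase $\ell$ satisfies $\mathbb Ee^{\langle v,\eta\rangle}\le e^{\|v\|_2^2/2}$ for all $v$.

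For such a vector, a fixed matrix $A$ and $\Sigma=A^\top A$, Hsu et al. [2012] show that $\|A\eta\|_2^2\le\operatorname{tr}\Sigma+2\sqrt{x\operatorname{tr}\Sigma^2}+2x\|\Sigma\|_{\rm op}$ with probability at least $1-e^{-x}$. On this event,
$$\|A\eta\|_2\le\|A\|_F+\sqrt{2x}\,\|A\|_{\rm op}. \tag{8}$$

**Lemma A.2.** *We have $\mathbb P(\mathcal G_{1/4}^c)\le p_0$. If $\mathcal A$ is finite, then with probability at least $1-2\delta$ the inequality defining $\mathcal G_\iota$ holds in every phase.*

*Proof.* For $a\in\mathcal A_\ell$ we have $\langle\theta_\ell-\theta^*,a\rangle=\langle X_\ell V_\ell^+a,\eta\rangle$. By (2),
$$\|X_\ell V_\ell^+a\|_2^2\le d/m_\ell=\iota^2\epsilon_\ell^2/(2J_\ell).$$
The error for a given arm therefore exceeds $\iota\epsilon_\ell$ with conditional probability at most $2e^{-J_\ell}$. Summing over arms and phases gives the second claim.

For the first claim, let $x=J_1/(32\iota^2)-d/2$, which we may assume is positive. By (8), with probability at least $1-e^{-x}$,
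$$\|\Pi_\ell\eta\|_2^2\le2d+4x=J_1/(8\iota^2).$$
Since $X_\ell V_\ell^+a$ lies in the range of $\Pi_\ell$, Cauchy–Schwarz gives $|\theta_\ell-\theta^*|_{\mathcal A_\ell}\le\epsilon_\ell/4$. A union bound over $\ell\le L+2$ finishes the proof. ∎

**Lemma A.3.** *Let $\kappa\le1$. If the inequality defining $\mathcal G_\kappa$ holds in phases $1,\dots,\ell$, then $|\mu_\ell-\mu^*|\le\kappa\epsilon_\ell$ and*
$$\mathcal C\big(2(1-\kappa)\epsilon_\ell\big)\subseteq\mathcal A_{\ell+1}\subseteq\mathcal C\big(2(1+\kappa)\epsilon_\ell\big). \tag{9}$$

*Proof.* By induction, $\mathcal C(4(1-\kappa)\epsilon_\ell)\subseteq\mathcal A_\ell$; this is trivial for $\ell=1$. In particular $a^*\in\mathcal A_\ell$, which gives the bound on $\mu_\ell$. The estimated gap $\mu_\ell-\langle\theta_\ell,a\rangle$ of an active arm is then within $2\kappa\epsilon_\ell$ of $\Delta(a)$. Comparing it with $2\epsilon_\ell$ gives (9). ∎

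On $\mathcal G_{1/4}$ it follows that, for $\ell\le L+2$,
$$\mathcal C(1.5\epsilon_\ell)\subseteq\mathcal A_{\ell+1}\subseteq\mathcal C(2.5\epsilon_\ell)\subseteq\mathcal C(3\epsilon_\ell)\subseteq\mathcal A_\ell . \tag{10}$$

## B INVERSE ESTIMATOR PROPERTIES

### B.1 LEMMAS FOR INVERSE ESTIMATOR ANALYSIS

In the lemmas of this subsection, Assumption 4.1 and $\mathcal G_{1/4}$ hold, phase $\ell$ is readable, and $\epsilon=\epsilon_\ell$. Note that $\epsilon\le\mu^*/6$, so $\tau_\ell>0$.

A maximizer of $\langle\theta^*,\cdot\rangle$ over $K$ lies on $\partial K$ and is within $\gamma$ of an arm. Hence $\|\theta^*\|_*\le\mu^*+\gamma\|\theta^*\|_*$. This gives $\|\theta^*\|_*\le2\mu^*$, and so $\Delta(z)\le3\mu^*$ whenever $\|z\|_K\le1$.

Any $x\in K$ with $\Delta(x)\le\bar\epsilon$ has positive reward, so scaling it out to $\partial K$ does not increase its gap. Part 1 of the assumption then gives a decomposition
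$$x=\alpha(b+e),\quad 0<\alpha\le1,\quad b\in\mathcal A,\quad\|e\|_K\le\gamma,\quad\Delta(b)\le\Delta(x)+2\gamma\mu^* . \tag{11}$$

**Lemma B.1.** *Let $K_\epsilon=\{x\in K:\Delta(x)\le\epsilon\}$. For every $v$,*
$$|v|_{K_\epsilon}\le\tfrac43|v|_{\mathcal A_{\ell+1}},\qquad\|v\|_*\le\frac{4\mu^*}\epsilon|v|_{\mathcal A_{\ell+1}} .$$
*In particular, $\mathcal A_{\ell+1}$ spans $\mathbb R^d$ and $\|\theta_\ell\|_*\le3\mu^*$.*

*Proof.* For $x\in K_\epsilon$, the arm in (11) has gap at most $1.5\epsilon$, so it lies in $\mathcal A_{\ell+1}$. Thus $|v|_{K_\epsilon}\le|v|_{\mathcal A_{\ell+1}}+\gamma\|v\|_*$.

Let $t=\epsilon/(3\mu^*)$. If $\|z\|_K\le1$, both points $(1-t)a^*\pm tz$ lie in $K_\epsilon$. Hence $t\|v\|_*\le|v|_{K_\epsilon}$. Since $\gamma\le t/4$, the two inequalities follow. Taking $v=\theta_\ell-\theta^*$ gives $\|\theta_\ell-\theta^*\|_*\le\mu^*$. ∎

**Proof of Lemma 4.1.** The lower bound holds because $a\in\mathcal A_{\ell+1}$. We prove the upper bound in three steps.

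*Step 1: the arm maximizes a steep functional.* Let $n=M_{\ell+1}^{-1}a/d$. By (2) and Cauchy–Schwarz,
$$\langle n,a\rangle=1,\qquad\langle n,b\rangle\le1\quad\text{for all }b\in\mathcal A_{\ell+1}. \tag{12}$$
Moreover, $\sum_b\pi_{\ell+1}(b)\langle n,b\rangle^2=n^\top M_{\ell+1}n=1/d$. Some $a'\in S_{\ell+1}$ therefore has $\langle n,a'\rangle\le1/\sqrt2$. Both $a$ and $a'$ lie in $\mathcal C(\bar\epsilon)$, so $\|a-a'\|_K\le1/7$. Consequently
$$\|n\|_*\ge7(1-1/\sqrt2)>2 .$$

*Step 2: a nearby arm was eliminated in phase $\ell$.* Choose $z$ with $\|z\|_K=1$ and $\langle n,z\rangle=\|n\|_*$. Take any $t$ with $2\gamma<t\le\epsilon/(8\mu^*)$; such $t$ exist because the phase is readable. The point $x=(1-t)a+tz$ lies in $K$, and $\Delta(x)\le2.5\epsilon+3t\mu^*\le\bar\epsilon$.

Write $x=\alpha(b+e)$ as in (11). Then $\Delta(b)\le2.5\epsilon+4t\mu^*\le3\epsilon$, so $b\in\mathcal A_\ell$ by (10). On the other hand, $\langle n,x\rangle=1+t(\|n\|_*-1)\ge1+t\|n\|_*/2$. It follows that
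$$\langle n,b\rangle=\alpha^{-1}\langle n,x\rangle-\langle n,e\rangle\ge1+(t/2-\gamma)\|n\|_*>1 .$$
By (12), $b\notin\mathcal A_{\ell+1}$. Therefore $\langle\theta_\ell,b\rangle<\tau_\ell$.

*Step 3: comparison with that arm.* Since $\tau_\ell>0$, $\alpha\le1$ and $\|\theta_\ell\|_*\le3\mu^*$, we have $\langle\theta_\ell,x\rangle\le\tau_\ell+3\gamma\mu^*$. Also $\langle\theta_\ell,a\rangle\le\mu_\ell\le2\mu^*$. Hence
$$\langle\theta_\ell,a\rangle=\langle\theta_\ell,x\rangle+t\langle\theta_\ell,a-z\rangle\le\tau_\ell+3\gamma\mu^*+5t\mu^* .$$
Letting $t\downarrow2\gamma$ completes the proof. ∎

**Lemma B.2.** *Let $\phi_\ell=\tau_\ell w_\ell$ and $B=26\sqrt d\,\gamma\mu^*$, so that $B\le\epsilon/8$. Then:*

1. *$|\phi_\ell-\theta_\ell|_{\mathcal A_{\ell+1}}\le B$.*
2. *$|h(\phi_\ell)-\mu^*|\le3\epsilon/8\le\mu^*/16$.*
3. *$\hat\theta_\ell=q_\ell\phi_\ell$, where $|q_\ell-1|\le8B/(15\epsilon)\le1/15$.*

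*Proof.* By Lemma 4.1, the vector $\theta_\ell/\tau_\ell$ has objective value at most $13\gamma\mu^*/\tau_\ell$ in (4), and hence so does $w_\ell$. Thus $v=\phi_\ell-\theta_\ell$ satisfies $|v|_{S_{\ell+1}}\le26\gamma\mu^*$. By (2) and Cauchy–Schwarz, in every phase $i$ and for every $v$,
$$|v|_{\mathcal A_i}\le\sqrt{d\,v^\top M_iv}\le\sqrt d\,|v|_{S_i}. \tag{13}$$
This proves the first claim.

Consequently $|\phi_\ell-\theta^*|_{\mathcal A_{\ell+1}}\le3\epsilon/8$, and Lemma B.1 gives $|\phi_\ell-\theta^*|_{K_\epsilon}\le\epsilon/2$. Let $a$ be any arm with $\Delta(a)>\epsilon$, and let $y$ be the point of the segment $[a^*,a]$ with $\Delta(y)=\epsilon$. Then
$$\langle\phi_\ell,y\rangle\le\mu^*-\epsilon/2<\mu^*-3\epsilon/8\le\langle\phi_\ell,a^*\rangle .$$
By linearity, $\langle\phi_\ell,a\rangle<\langle\phi_\ell,a^*\rangle$. So the maximum defining $h(\phi_\ell)$ is attained in $\mathcal C(\epsilon)\subseteq\mathcal A_{\ell+1}$.

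The maximum defining $\mu_\ell$ is also attained in $\mathcal A_{\ell+1}$. Hence $\xi=h(\phi_\ell)-\mu_\ell$ satisfies $|\xi|\le B$. Together with Lemma A.3, this gives the second claim.

Finally, $\tau_\ell(h(w_\ell)-1)=h(\phi_\ell)-\tau_\ell=2\epsilon+\xi$. The third claim follows with $q_\ell=2\epsilon/(2\epsilon+\xi)$. ∎

**Proof of Lemma 4.2.** By Lemmas B.1 and B.2,
$$\|\hat\theta_\ell-\theta_\ell\|_*\le q_\ell\|\phi_\ell-\theta_\ell\|_*+|q_\ell-1|\,\|\theta_\ell\|_*\le\Big(\frac{64}{15}+\frac{24}{15}\Big)\frac{\mu^*B}\epsilon\le\frac{6\mu^*B}\epsilon .\qquad∎$$

**Proof of Corollary 4.1.** The reward vector of phase $\ell$ equals $X_\ell\theta_\ell+(I-\Pi_\ell)\eta$. Given the earlier phases, the two terms are independent. All later actions depend on this vector only through $\theta_\ell$. Replacing each residual by $(I-\Pi_\ell)g_\ell$, with fresh standard Gaussian vectors $g_\ell$, therefore preserves the joint law of actions and rewards.

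The learner outputs $X_\ell\hat\theta_\ell+(I-\Pi_\ell)g_\ell$. By Lemma 4.2, on $\mathcal G_{1/4}$ this equals the modified reward vector in every readable phase. ∎

### B.2 PROOF OF THEOREM 4.1

Write $\lambda=\lambda(\epsilon_L)$. We may assume $\lambda>0$.

*The demonstrator's error.* The event $\{\mathcal C(\epsilon_L)\subseteq\mathcal A_L\}$ contains $\mathcal G_{1/4}$ and is determined before phase $L$. On it, (2) shows that every design $\pi$ on $\mathcal C(\epsilon_L)$ satisfies
$$\lambda_{\min}(M(\pi))\operatorname{tr}M_L^{-1}\le\operatorname{tr}\big(M_L^{-1}M(\pi)\big)\le d .$$
Hence $\operatorname{tr}V_L^{-1}\le d/(\lambda m_L)\le171d/(\lambda T)$. Apply (8) with $A=V_L^{-1}X_L^\top$, for which $\|A\|_F^2=\operatorname{tr}V_L^{-1}$. With probability at least $1-p_0-p$, the event $\mathcal G_{1/4}$ holds and
$$\|\theta_L-\theta^*\|_2\le\sqrt{\frac{171d}{\lambda T}}\Big(1+\sqrt{2\log(1/p)}\Big). \tag{14}$$
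We work on this event from now on.

*The direction.* By (1), (10) and Lemma B.2,
$$\|\phi_L-\theta_L\|_2\le26\gamma\mu^*\sqrt{d/\lambda}. \tag{15}$$

*The length.* Lemma B.2 gives $h(\hat\theta_L)\in[\mu^*/2,2\mu^*]$. Thus $\zeta h(\hat\theta_L)\le\bar\epsilon/6<\epsilon_1$, so $j$ exists, and $\epsilon_j\ge\zeta\mu^*/2$. If $j<L$, maximality of $j$ gives $\epsilon_j<4\zeta\mu^*\le\bar\epsilon/3$. Phase $j$ is therefore readable in all cases, and
$$\hat\theta=\varrho\,\phi_L,\qquad\varrho=q_j\,\frac{h(\phi_j)}{h(\phi_L)}\in(0,2].$$
Since $B=26\zeta^2\mu^*$, we have $|q_j-1|\le14\zeta^2\mu^*/\epsilon_j\le28\zeta$. The ratio $h(\phi_j)/h(\phi_L)$ equals 1 if $j=L$. Otherwise $|h(\phi_j)-h(\phi_L)|\le\epsilon_j\le4\zeta\mu^*$, so the ratio is within $5\zeta$ of 1. Thus $|\varrho-1|\le C\zeta$, and
$$\|\hat\theta-\theta^*\|_2\le2\|\phi_L-\theta^*\|_2+C\zeta\|\theta^*\|_2 .$$
Combining this with (14) and (15) proves (5). The second statement follows by substituting (6) and $\gamma\le1/T$, and using (3). ∎

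### B.3 PROOF OF THEOREM 4.2

Work on $\mathcal G_\iota$. By (9) and the bound on the gaps, $\mathcal A_\ell\subseteq\mathcal C(8\epsilon_\ell)$ for all $\ell\le L$. The objective in (7) is therefore at most 8 at $\theta^*$, and hence also at $\check\theta$. So $u=\check\theta-\theta^*$ satisfies $|u|_{\mathcal A_\ell}\le16\epsilon_\ell$.

Fix an arm $a$, and let $\ell\le L$ be the last phase up to $L$ in which it is active. If $\ell<L$, then (9) gives $\Delta(a)>2(1-\iota)\epsilon_\ell$. In all cases,
$$|\langle u,a\rangle|\le\frac{16}{1-\iota}\max\{\Delta(a),\epsilon_L\}.$$
This proves the main claim.

If only the played arms are used, the same argument gives $|u|_{S_\ell}\le16\epsilon_\ell$, and (13) costs a factor $\sqrt d$. If the term $\ell=1$ is omitted, the display holds for all $a\in\mathcal A_2$ with no bound on the gaps. Since $\mathcal A_2\supseteq\mathcal C(1-\iota)\supseteq\mathcal C(\epsilon_L)$, inequality (1) then applies. ∎

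## C PROOFS OF LOWER BOUNDS

We use the methods of Assouad and Le Cam [Tsybakov, 2009, Chapter 2]. Here $\Delta$ and $\mathcal C$ always refer to the fixed parameter $\theta^*$.

The *stopped algorithm* follows Algorithm 1 but halts before any phase with $\mathcal A_\ell\not\subseteq\mathcal C(8\epsilon_\ell)$. Let $\mathbb P_\theta$ and $\mathbb Q_\theta$ be the laws of the first $T$ rounds of the original and stopped algorithms under $\theta$. Their total variation distance is at most the probability of halting. The active sets are functions of the history. By the chain rule,
$$\mathrm{KL}(\mathbb Q_\theta,\mathbb Q_{\theta'})=\tfrac12\,\mathbb E_{\mathbb Q_\theta}\sum_t\langle\theta-\theta',a_t\rangle^2, \tag{16}$$
where the sum runs over the rounds played.

**Proof of Theorem 5.1.** The condition $p_0\le1/8$ implies $J_1\ge16\iota^2d$. Hence $m_\ell\ge d^2/\epsilon_\ell^2\ge D$, and $r_T\le\epsilon_L^{1-1/\omega}$. Take $c_1\le1/(4b_0)$. For $\theta^*+u\in\Theta$ and every arm $a$,
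$$|\langle u,a\rangle|\le Rb_0\Delta(a)^{1/\omega}\le\tfrac14\max\{\epsilon_L,\Delta(a)\}. \tag{17}$$

Run the algorithm under $\theta=\theta^*+u$, and suppose that the good event $\mathcal G_{1/4}$ for $\theta$ holds. If $2\le\ell\le L+3$ and $a\in\mathcal A_\ell$, Lemma A.3 gives $\langle\theta,a^*-a\rangle\le5\epsilon_\ell$. By (17),
$$\Delta(a)\le5\epsilon_\ell+\tfrac14\max\{8\epsilon_\ell,\Delta(a)\},$$
so $\Delta(a)\le8\epsilon_\ell$. For $\ell=1$ this holds by hypothesis. Thus $\mathrm{TV}(\mathbb P_\theta,\mathbb Q_\theta)\le1/8$ for all $\theta\in\Theta$.

The sequence $m_\ell\epsilon_\ell^{2/\omega}$ grows by a factor of at least $4^{1-1/\omega}>1$ per phase. Every run of the stopped algorithm therefore satisfies
$$\sum_t\|Pa_t\|_2^2\le\sum_{\ell\le L+3}2m_\ell b_0^2(8\epsilon_\ell)^{2/\omega}\le C_1T\epsilon_L^{2/\omega},\qquad C_1=C_1(\omega,b_0). \tag{18}$$

Let $f_1,\dots,f_{d-1}$ be an orthonormal basis of $(a^*)^\perp$. For $\sigma\in\{\pm1\}^{d-1}$, put
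$$\theta^\sigma=\theta^*+\frac R{\sqrt{d-1}}\sum_i\sigma_if_i\in\Theta .$$
Let $\sigma^{(i)}$ be $\sigma$ with coordinate $i$ flipped. By (16) and (18),
$$\frac1{d-1}\sum_i\mathrm{KL}\big(\mathbb Q_{\theta^\sigma},\mathbb Q_{\theta^{\sigma^{(i)}}}\big)\le\frac{2R^2C_1T\epsilon_L^{2/\omega}}{(d-1)^2}\le8C_1c_1^2\le\frac18$$
when $c_1$ is small enough. By the inequalities of Pinsker and Jensen, the corresponding average total variation distance is at most $1/4$. For the laws $\mathbb P_{\theta^\sigma}$ it is then at most $1/2$.

Draw $\sigma$ uniformly. Let $F$ be the fraction of indices $i$ for which the sign of $\langle\tilde\theta-\theta^*,f_i\rangle$ differs from $\sigma_i$, with the sign of $0$ taken to be $+1$. The error probability of a test between two equally likely laws is at least $(1-\mathrm{TV})/2$, so $\mathbb EF\ge1/4$. Since $F\le1$, this gives $\mathbb P(F\ge1/9)\ge5/32>1/7$. Finally, $\|\tilde\theta-\theta^\sigma\|_2^2\ge R^2F$. ∎

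**Proof of Theorem 5.2.** Write $\epsilon=\epsilon_L$. Let $u$ attain $\rho(\epsilon)$, and let $s\in(0,1]$. The constraints on $u$ give $|h(\theta^*+su)-\mu^*|\le s\epsilon$. Put
$$q=\mu^*/h(\theta^*+su)\in[2/3,2],\qquad\theta'=q(\theta^*+su).$$
Then $h(\theta')=\mu^*$ and $|q-1|\le qs\epsilon/\mu^*$. Using $\theta'-\theta^*=qsu+(q-1)\theta^*$ and $|\langle\theta^*,a\rangle|\le\mu^*+\Delta(a)$, we obtain
$$\|\theta'-\theta^*\|_2\ge qs\Big(\rho(\epsilon)-\frac{\epsilon\|\theta^*\|_2}{\mu^*}\Big),\qquad|\langle\theta'-\theta^*,a\rangle|\le5s\max\{\Delta(a),\epsilon\}.$$
Since $\epsilon\le8\epsilon_\ell$ for $\ell\le L+3$, identity (16) gives
$$\mathrm{KL}(\mathbb Q_{\theta^*},\mathbb Q_{\theta'})\le800s^2\sum_{\ell\le L+3}(m_\ell+D)\epsilon_\ell^2\le Cs^2\big(dJL/\iota^2+d^2\big).$$

Choose $s=c(dJL/\iota^2+d^2)^{-1/2}$ with $c$ small enough that $\mathrm{TV}(\mathbb Q_{\theta^*},\mathbb Q_{\theta'})\le1/8$. By Lemmas A.2 and A.3, the halting probability is at most $2\delta\le1/8$ under $\theta^*$. It is therefore at most $1/4$ under $\theta'$, and $\mathrm{TV}(\mathbb P_{\theta^*},\mathbb P_{\theta'})\le1/2$. Under one of the two parameters, any estimator then has error at least $\|\theta'-\theta^*\|_2/2$ with probability at least $1/4$. ∎

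**Proof of Proposition 5.1.** Let $\beta=(3g)^{1/\omega}<1$. Let $s_1,\dots,s_d$ be the unit vertices of a regular simplex in $e_d^\perp$. Take the arms
$$a^*=e_d,\qquad a^i=(1-3g)e_d+(\tan\beta)s_i .$$
Each $a^i$ makes an angle in $[\beta,\pi/2]$ with $a^*$.

The map $u\mapsto(\langle u,s_i\rangle)_i$ sends $e_d^\perp$ onto the vectors with zero sum, and it multiplies squared norms by $d/(d-1)$. Choose $u\perp e_d$ whose image has entries in $\{0,\pm1\}$, with at most one zero. Then $\|u\|_2\ge(d-1)/\sqrt d\ge\sqrt d/2$.

Set $\theta^\pm=e_d\pm gu/\tan\beta$. Under both parameters, $\mu^*=1$ and every $a^i$ has gap in $[2g,4g]$, so the simplex condition holds. By Lemmas A.2 and A.3, with probability at least $1-2\delta$ we have $\mathcal A_1=\dots=\mathcal A_N=\mathcal A$. These sets determine the actions. Finally,
$$\|\theta^+-\theta^-\|_2\ge\frac{\sqrt d\,g}{2\beta}\ge\frac{\sqrt d\,g^{1-1/\omega}}6 .\qquad∎$$

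## D PROOFS OF LEMMA 4.3 AND COROLLARY 5.1

**Proof of Lemma 4.3.** We may assume $\chi_1>0$. Let $\pi$ put mass $1/2$ on $a^*$ and mass $1/(2d)$ on each $a^i$. Fix a unit vector $v$. Put $Q=v^\top M(\pi)v$, $v_0=\langle v,a^*\rangle/\|a^*\|_2$ and $\nu=\chi_1\sin\beta/(5\sqrt d)$. Then
$$v_0^2\le2Q/\chi_1^2,\qquad\sum_i\langle v,a^i\rangle^2\le2dQ .$$
The projection of $a^i$ has norm at least $\chi_1/2$. Expanding it in the orthonormal pair $a^*/\|a^*\|_2,\ s_i$ gives
$$\sin\beta\,|\langle v,s_i\rangle|\le\frac2{\chi_1}\big(|\langle v,a^i\rangle|+\nu\big)+|v_0| .$$
Since $\sum_is_is_i^\top=\frac d{d-1}P$, we have $1\le v_0^2+\sum_i\langle v,s_i\rangle^2$. Therefore
$$\chi_1^2\sin^2\beta\le2Q+3\big(8dQ+4d\nu^2+2dQ\big)\le31dQ+\tfrac{12}{25}\chi_1^2\sin^2\beta .$$
Rearranging gives $Q\ge\chi_1^2\sin^2\beta/(60d)$. ∎

**Proof of Corollary 5.1.** Write $\epsilon=\epsilon_L$. Since $T\ge m_L$, we have $\gamma=1/T\le\epsilon^2/d$. An arm $a=(y,z)$ has $\Delta(a)=1-z\le2$ and
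$$\|y\|_2^\omega\le1-|z|^\omega\le\omega\Delta(a).$$
Since $\omega^{1/\omega}<2$, Theorem 5.1 applies with $b_0=2$.

Now fix $\theta\in\Theta$, and let $\mathcal C_\theta$ denote its caps. We have $\|\theta\|_2\le2$. For $\bar\epsilon\ge\epsilon$, inequality (17) gives
$$1\le h(\theta)\le1+\epsilon/4,\qquad\mathcal C(\epsilon/2)\subseteq\mathcal C_\theta(\epsilon),\qquad\mathcal C_\theta(\bar\epsilon)\subseteq\mathcal C(2\bar\epsilon).$$
Every $a\in\mathcal C(2\bar\epsilon)$ satisfies $\|a-e_d\|_K\le2(2\bar\epsilon)^{1/\omega}+2\bar\epsilon$. Choose $\bar\epsilon=\bar\epsilon(\omega)$ so that this is at most $1/14$. Once $\epsilon$ is small enough in terms of $\omega$, Assumption 4.1 holds for $\theta$. Phase $L$ is then readable and $12\zeta h(\theta)\le\bar\epsilon$, because $\sqrt d\,\gamma\le\epsilon^2$ and $\zeta\le\epsilon$.

It remains to check (6). Let $\beta=(\epsilon/4)^{1/\omega}$, and consider the $2(d-1)$ boundary points
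$$\pm\beta e_i+(1-\epsilon/4)^{1/\omega}e_d,\qquad i<d.$$
Their gaps are at most $\epsilon/4$. The uniform design on them has a diagonal moment matrix with entries at least $\beta^2/d$.

Replace each point by an arm within $K$-distance $\gamma$, and hence within Euclidean distance $2\gamma$. These arms lie in $\mathcal C(\epsilon/2)\subseteq\mathcal C_\theta(\epsilon)$. The smallest eigenvalue of the resulting moment matrix is at least
$$\big(\beta/\sqrt d-2\gamma\big)^2\ge\frac{\beta^2}{4d}\ge\frac{\epsilon^{2/\omega}}{64d}.$$
Thus (6) holds with $c_0=1/64$, uniformly over $\Theta$. ∎
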